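# Regret Pruning and the Hardness of Multiplicative Nash Approximation in Three-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical game-theoretic analysis (EGTA) estimates a game from noisy simulations and then solves the estimate. *Regret pruning* saves simulations by estimating a high-regret utility only up to a constant fraction of its regret. Mishra, Cousins, and Greenwald state that this preserves additive mixed Nash equilibria. We give a counterexample. We show that pruning instead preserves *multiplicative* equilibria, up to a constant factor and the target additive error. In such an equilibrium, each player's expected cost (here, her ex post regret) is at most $\alpha$ times that of a best response.

We then ask whether such equilibria are easy to compute when $\alpha$ is large. Our main result is that in three-player normal-form games with positive costs written in binary, the problem is PPAD-complete for **every** constant $\alpha>1$. It stays hard for $\alpha=2^{k^d}$, where $k$ bounds the number of strategies and $d$ is any constant. The equilibria need not be well supported, and no PCP hypothesis is used. With two players, by contrast, a factor of $4k$ is attainable in polynomial time. The costs in our three-player instances span an exponential range. For many-player graphical games, we prove hardness for every constant $\alpha$ even when a small constant additive error is also allowed.

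## 1 Introduction

A game describes how the outcome for each of several agents depends on the choices of all of them. In many applications this description is available only through a stochastic simulator. EGTA handles such *simulation-based games* in two stages: it averages simulator outputs into an *empirical game*, and it hands that game to a solver (Wellman, Tuyls, and Greenwald 2024). If every utility is estimated to within $\varepsilon$, approximate equilibria transfer between the two games with an additive loss of $2\varepsilon$ (Tuyls et al. 2020).

Progressive sampling algorithms make the first stage cheaper by dropping utilities that need no further attention (Areyan Viqueira, Cousins, and Greenwald 2020; Cousins et al. 2022). Regret pruning drops a utility once its profile is clearly not a best response. Mishra, Cousins, and Greenwald (2022), henceforth MCG, point out that pruning must be judged together with the second stage, since a guarantee is useful only if it covers equilibria that the analyst can compute. They therefore seek guarantees for approximate equilibria of the pruned game. For mixed equilibria, they propose to estimate each utility to within $\varepsilon$ or half of its empirical regret, whichever is larger.

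We first show that this tolerance does not give the additive guarantee claimed for it. What it retains is the order of magnitude of each regret, and the corresponding guarantee is multiplicative. Regard the regrets at pure profiles as costs, and call a mixed profile an *$\alpha$-equilibrium* if no player pays more than $\alpha$ times her best-response cost. Pruning preserves these profiles, at the price of a constant factor in $\alpha$ and an additive $O(\alpha\varepsilon)$.

This leads to a basic computational question. Since the first stage already loses a constant factor, we may as well let the solver lose one too. Is there any factor, however large, that makes its task easy?

Our main theorem says that there is none, unless PPAD has polynomial-time algorithms. **For three-player normal-form games with positive costs written in binary, finding an $\alpha$-equilibrium is PPAD-complete for every constant $\alpha>1$, and even for factors exponential in the number of strategies.** The orders of magnitude of the costs already encode the full difficulty of computing a Nash equilibrium.

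Two further results mark the boundaries of this theorem. With two players and positive costs, a factor linear in the number of strategies is attainable in polynomial time. With many players on a graph, every constant factor is hard even at constant additive precision. Our three-player reduction uses exponentially small costs, so it does not exclude algorithms that are polynomial in the ratio between the largest and smallest cost.

### Related Works

Additive approximation of Nash equilibria is PPAD-complete at inverse-polynomial error (Daskalakis, Goldberg, and Papadimitriou 2009; Chen, Deng, and Teng 2009). For a fixed number of players and constant error, it takes only quasi-polynomial time (Lipton, Markakis, and Mehta 2003). Conditional lower bounds in that regime appear in Rubinstein (2016) and Deng et al. (2026).

Multiplicative, or relative, approximation behaves differently. When two players maximize nonnegative *payoffs*, a factor of two is easy (Feder, Nazerzadeh, and Saberi 2007). Daskalakis (2013) proved PPAD-hardness at constant relative error for two players, with two caveats. His payoffs take both signs, and his equilibria are *well supported*, meaning that every strategy played must be nearly optimal. Rubinstein (2018) removed the first caveat for a small constant error. Babichenko, Papadimitriou, and Rubinstein (2016) removed the second for a small constant error, assuming their PCP conjecture for PPAD, in games where one player has payoffs and the other has costs.

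Our theorem uses a third player and has neither caveat. To our knowledge, it is the first PPAD-hardness result for constant relative error and a fixed number of players that needs neither the well-supported condition nor a PCP hypothesis. It also holds for arbitrarily large factors. Its closest analogue is the theorem of Skopalik and Vöcking (2008) that *pure* equilibria of many-player congestion games are PLS-hard to approximate within any polynomial-time computable factor.

We reduce from the Pure-Circuit problem of Deligkas et al. (2022). Letting one player represent many circuit nodes is a device from Daskalakis, Goldberg, and Papadimitriou (2009), and letting one player imitate another is familiar from McLennan and Tourky (2010). The new work lies in making these devices survive an arbitrary multiplicative error.

## 2 Learning Framework

We first define additive and multiplicative equilibria, and then the sampling model.

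### Basic Game Theory

A normal-form game has a finite set of players $P$, finite strategy sets $S_p$, and utilities $u_p:S\to\mathbb R$, where $S=\prod_pS_p$. Functions on $S$ extend to mixed profiles $\sigma$ by taking expectations. Player $p$'s *regret* is
$$\mathrm{Reg}_p(\sigma;u)=\max_{a\in S_p}u_p(a,\sigma_{-p})-u_p(\sigma).$$
We write $\mathrm E^\diamond_\gamma(u)$ for the set of mixed profiles at which every regret is at most $\gamma$.

**Definition 1 (Multiplicative Equilibrium).** A *cost game* gives each player a function $c_p:S\to\mathbb R_{\ge0}$ to minimize. Let $c_p^*(\sigma)=\min_{a\in S_p}c_p(a,\sigma_{-p})$. For $\alpha\ge1$ and $\gamma\ge0$, a mixed profile $\sigma$ is an *$(\alpha,\gamma)$-equilibrium* if
$$c_p(\sigma)\le\alpha\,c_p^*(\sigma)+\gamma\qquad\text{for all }p\in P.$$
The set of these profiles is $\mathrm E_{\alpha,\gamma}(c)$. An *$\alpha$-equilibrium* is an $(\alpha,0)$-equilibrium.

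**Definition 2 (Regret Table).** The *regret table* of $u$ is the cost game $r$ with $r_p(s)=\mathrm{Reg}_p(s;u)$ for every pure profile $s$.

Since $r_p+u_p$ does not depend on $p$'s own strategy,
$$\mathrm{Reg}_p(\sigma;u)=r_p(\sigma)-r_p^*(\sigma).\tag{1}$$
Hence $\mathrm E_{1,\gamma}(r)=\mathrm E_\gamma^\diamond(u)$. The term $r_p^*(\sigma)$ is what a best-responding player would gain from seeing her opponents' realized strategies. It vanishes at pure profiles, so $\alpha$ matters only for mixed ones.

### Formal Model of Simulation-Based Games

A query at $s\in S$ returns a random vector in $[0,1]^P$ with mean $u(s)$, independently of earlier queries. The *utility indices* are $\mathcal I=P\times S$. Indices $(p,s)$ and $(p,s')$ are *adjacent* if $s_{-p}=s'_{-p}$. The empirical utility $\hat u_p(s)$ averages the samples collected for $(p,s)$, and $\hat r$ is the regret table of $\hat u$.

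**Definition 3 (Pruning Tolerance).** For $\varepsilon\ge0$ and $\eta\in(0,1)$, we call $\hat u$ *$(\varepsilon,\eta)$-accurate* if
$$|u_p(s)-\hat u_p(s)|\le\max\{\varepsilon,\ \eta\,\hat r_p(s)\}\qquad\text{for all }(p,s)\in\mathcal I.$$

## 3 Regret Pruning

This section identifies the mixed-equilibrium guarantee that follows from Definition 3. Proofs for this section and the next are in the Appendix.

### The Old Mixed Guarantee

MCG derive the mixed guarantee of their algorithm PS-REG-M from their Lemma 3, which includes the following statement.

**Claim 1.** If $\hat u$ is $(\varepsilon,\frac12)$-accurate, then $\mathrm E^\diamond_\gamma(\hat u)\subseteq\mathrm E^\diamond_{2\varepsilon+3\gamma/2}(u)$ for all $\gamma\ge0$.

**Counterexample 1.** Let
$$\hat u_1=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad u_1=\begin{pmatrix}1&\eta\\0&1\end{pmatrix},\qquad u_2=\hat u_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
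The only error has size $\eta$ and occurs at an index of empirical regret $1$. So $\hat u$ is $(\varepsilon,\eta)$-accurate for every $\varepsilon\ge0$. Uniform play is an exact equilibrium of $\hat u$, yet it leaves player 1 with regret $\eta/4$ in $u$. Taking $\eta=\frac12$ and $\varepsilon<\frac1{16}$ refutes Claim 1.

The argument for Claim 1 treats an average of pure-profile regrets as the regret of a mixed profile. By (1), the two differ by $r_p^*(\sigma)$. MCG's guarantees for pure equilibria are not affected by this issue.

### A New Mixed Guarantee

Keeping the missing term gives a dual containment for multiplicative equilibria.

**Lemma 1.** Suppose $\hat u$ is $(\varepsilon,\eta)$-accurate, and let $\kappa=\frac{1+\eta}{1-\eta}$. For all $\alpha\ge1$ and $\gamma\ge0$, with $\gamma'=\kappa(\gamma+4\alpha\varepsilon)$,
$$\mathrm E_{\alpha,\gamma}(r)\subseteq\mathrm E_{\kappa\alpha,\gamma'}(\hat r)\qquad\text{and}\qquad\mathrm E_{\alpha,\gamma}(\hat r)\subseteq\mathrm E_{\kappa\alpha,\gamma'}(r).$$

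A routine variant of MCG's algorithm reaches any desired tolerance. Fix $\varepsilon,\eta,\delta\in(0,1)$. Let $T=\lceil\log_2(1/\varepsilon)\rceil$, $e_t=2^{T-t}\varepsilon$, and $\zeta=\ln(2|\mathcal I|(T+1)/\delta)$. All indices start active. In round $t=0,\dots,T$:

1. Bring every active index to $\lceil\zeta/(2e_t^2)\rceil$ samples.
2. Prune each active index whose estimate trails that of an adjacent active index by more than $(2+1/\eta)e_t$.

**Theorem 1.** With probability at least $1-\delta$, the resulting $\hat u$ is $(\varepsilon,\eta)$-accurate, and each index $(p,s)$ receives at most $\lceil50\zeta/\max\{\varepsilon,\eta r_p(s)\}^2\rceil$ samples.

## 4 Solving the Pruned Game

Lemma 1 covers an $\alpha$-equilibrium of $\hat r$ for any $\alpha$ that the analyst is willing to accept. We now ask which values of $\alpha$ she can reach.

### Three Players

**Theorem 2 (Main Theorem).** Given a three-player normal-form cost game with positive rational costs and a rational $\alpha>1$, all written in binary, finding an $\alpha$-equilibrium is PPAD-complete. The problem remains PPAD-hard in each of these cases:

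1. $\alpha$ is any fixed constant.
2. $\alpha=2^{k^d}$, where $k$ is the largest number of strategies of a player and $d$ is any fixed positive integer.
3. $\alpha=2^{b^\theta}$, where $b$ is the bit length of the game and $\theta\in(0,1)$ is fixed.

Hardness passes to the regret table, so it applies to the profiles in Lemma 1.

**Corollary 1.** Fix any $\alpha\ge1$. Given a three-player game with rational utilities in $[0,1]$ and a rational $\gamma>0$, all written in binary, finding a profile in $\mathrm E_{\alpha,\gamma}(r)$ is PPAD-hard.

The usual reductions let one player hold many nodes of a circuit, and use a high-stakes side game to make her spread her probability evenly. Multiplicative error defeats this method, because the permitted error grows with the stakes and swamps the gates. The one fact available about an individual strategy is that, if it costs $t$ times the optimum, it has probability at most $\alpha/t$. A ratio of $t$ in costs thus yields a ratio of only about $t/\alpha$ in probabilities, so signals weaken at each step. Our construction has three parts.

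**Squaring.** Player 3 imitates player 2 while also reacting to player 2's costs. The probability that *both* choose a strategy that is $t$ times too expensive then decays like $1/t^2$. The difficulty is to make them agree on anything, since a slight preference for agreement is lost in the factor $\alpha$. We achieve this with a cyclic cost whose terms decay geometrically, and by making player 3 almost insensitive to cost differences among player 2's good strategies.

**Calibration.** The strategies of players 1 and 2 are placed on a common ring. Squaring lets us show that their best-response costs cannot be too small. Every strategy then gives a lower bound on some probabilities and an upper bound on its own. The error in these bounds is much smaller than the largest weights on the ring, which grow by repeated squaring.

**Gates.** These bounds hold at every node separately, which is why no PCP is needed. Squaring restores the signal that each gate loses.

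### Two Players and Many Players

With two players, each expected cost is linear in a single mixed strategy, so squaring is unavailable. Case 2 of Theorem 2 then fails, unless PPAD has polynomial-time algorithms. The next result is included only for this contrast, and we have not optimized its factor.

**Theorem 3.** In a two-player game with positive rational costs and at most $k$ strategies per player, a $4k$-equilibrium can be found in polynomial time.

When each circuit node has players of its own, calibration is unnecessary and constant precision suffices.

**Theorem 4.** For every fixed $\alpha\ge1$ there is a constant $\gamma>0$ such that finding an $(\alpha,\gamma)$-equilibrium is PPAD-hard in graphical games with costs in $[0,1]$. This holds even if each player has two strategies and is affected by at most two other players.

## 5 Conclusion

Regret pruning retains regrets up to a constant factor and the target error. Its guarantee for mixed equilibria is therefore multiplicative. We have shown that granting the solver the same kind of slack does not make equilibrium computation tractable: for three players with costs written in binary, every constant factor is PPAD-hard.

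Our three-player instances need exponentially fine precision. We do not know whether, for some constant $\alpha$, an $(\alpha,\gamma)$-equilibrium of a three-player game with costs in $[0,1]$ can be found in time polynomial in the input size and $1/\gamma$. Theorem 4 shows that the corresponding task is PPAD-hard for graphical games. Our reduction also relies on three-way interactions, so it leaves open the case of three players whose costs are sums of pairwise terms.

## A Appendix

### Notation

For a nonnegative vector $q$, let $|q|$ be the sum of its entries. If $q$ is indexed by the cycle $\mathbb Z_k$ and $H>1$, define
$$\mathrm{ring}_i(q;H)=\sum_{d=1}^{k}H^{1-d}q_{i-d}.$$
Each entry of $q$ occurs once in this sum. Writing $\mathrm{ring}_i$ for short, we have
$$H^{1-k}|q|\le\mathrm{ring}_i\le|q|,\qquad q_i\le\mathrm{ring}_{i+1}\le q_i+\mathrm{ring}_i/H.\tag{2}$$

We repeatedly use the following form of Markov's inequality.

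**(M)** In an $\alpha$-equilibrium, suppose a player's best response costs $m$. Then any set of her strategies that each cost at least $C>0$ has total probability at most $\alpha m/C$.

### Nash Containment and Algorithm Correctness

*Proof of Lemma 1.* Fix $p$ and $s_{-p}$. Let $U$ and $\hat U$ be the largest true and empirical utilities of $p$ against $s_{-p}$. An empirical best response has error at most $\varepsilon$, so $U\ge\hat U-\varepsilon$. For every choice of $s_p$,
$$u_p(s)\le\hat U-\hat r_p(s)+\max\{\varepsilon,\eta\hat r_p(s)\}\le\hat U+\varepsilon.$$
Thus $|U-\hat U|\le\varepsilon$, and consequently
$$(1-\eta)\hat r_p-2\varepsilon\le r_p\le(1+\eta)\hat r_p+2\varepsilon$$
at every pure profile. These inequalities survive taking expectations and minima, so they also relate $r_p(\sigma)$ to $\hat r_p(\sigma)$ and $r_p^*(\sigma)$ to $\hat r_p^*(\sigma)$.

If $\sigma\in\mathrm E_{\alpha,\gamma}(r)$, then
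$$(1-\eta)\hat r_p(\sigma)\le\alpha r_p^*(\sigma)+\gamma+2\varepsilon\le\alpha(1+\eta)\hat r_p^*(\sigma)+\gamma+4\alpha\varepsilon.$$
If $\sigma\in\mathrm E_{\alpha,\gamma}(\hat r)$, then
$$r_p(\sigma)\le(1+\eta)(\alpha\hat r_p^*(\sigma)+\gamma)+2\varepsilon\le\kappa\alpha(r_p^*(\sigma)+2\varepsilon)+\kappa\gamma+2\varepsilon.$$
Both inclusions follow. ∎

*Proof of Theorem 1.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every estimate computed in every round $t$ has error at most $e_t$. Assume this event.

A true best response trails an adjacent active index by at most $2e_t$, so it is never pruned. Indices that reach round $T$ have error at most $\varepsilon$. Suppose $(p,s)$ is pruned in round $t$, and let $U$ be the true best-response utility against $s_{-p}$. Then $\hat u_p(s)<U-(1+1/\eta)e_t$. The final estimate of the best response is at least $U-\varepsilon\ge U-e_t$. Hence $\hat r_p(s)\ge e_t/\eta$, and the error at $(p,s)$ is at most $\eta\hat r_p(s)$.

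An index sampled in round $t\ge1$ survived round $t-1$, so $r_p(s)\le(4+1/\eta)e_{t-1}\le10e_t/\eta$. Therefore $e_t\ge\max\{\varepsilon,\eta r_p(s)\}/10$. This also holds for $t=0$, since $e_0\ge1$, and it gives the sample bound. ∎

### Pure-Circuit

An instance of Pure-Circuit has $n$ nodes and a set of gates. Each node is an output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$ so that every gate is satisfied:

- **NOR**, with inputs $a,a'$ and output $g$. If both inputs are $0$, then $g=1$. If some input is $1$, then $g=0$.
- **PURIFY**, with input $a$ and outputs $g,g'$. At least one output is in $\{0,1\}$. If $a\in\{0,1\}$, then $g=g'=a$.

Finding a solution is PPAD-complete (Deligkas et al. 2022).

The *literals* of node $g$ are $(g,0)$ and $(g,1)$. We give each node a set $T_g$ of at most two *trigger* literals and a bit $\beta_g$:

- For a NOR gate, $T_g=\{(a,1),(a',1)\}$ and $\beta_g=0$.
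- For a PURIFY gate, $T_g=\{(a,1)\}$ with $\beta_g=1$, and $T_{g'}=\{(a,0)\}$ with $\beta_{g'}=0$.

**Lemma 2.** Suppose each literal is labeled *on*, *off*, or neither, and that for every node $g$:

- **(a)** at least one literal of $g$ is on;
- **(b)** if some literal in $T_g$ is on, then $(g,1-\beta_g)$ is off;
- **(c)** if all literals in $T_g$ are off, then $(g,\beta_g)$ is off.

Give $g$ the value $\beta$ if $(g,1-\beta)$ is off, and the value $\bot$ if neither literal is off. This assignment is a solution.

*Proof.* By (a), the assignment is well defined, and a node $g$ with value $\beta$ has $(g,\beta)$ on. By (b), a trigger that is on forces $g=\beta_g$. By (c), having all triggers off forces $g=1-\beta_g$. This gives both NOR conditions, and shows that PURIFY copies an input in $\{0,1\}$ to both outputs. Finally, one literal of the input of a PURIFY gate is always on, so one output is in $\{0,1\}$. ∎

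### The Three-Player Game

Fix a Pure-Circuit instance with $n$ nodes and a rational $\alpha\ge1$.

**Parameters.** Let $h$ be the least positive integer such that, with $N=2n(h+1)$ and $M=N+n$,
$$2^{h-1}\ge49(2M+1)^2.$$
Then $h=O(\log n)$, and $2^h$ is polynomial in $n$. Set
$$K=\lceil4\alpha M\rceil,\qquad D=K^{2M+1},\qquad L=7(2M+1),\qquad\Lambda=D^L,$$
$$Q=K^{2^{h-1}},\qquad J=KQ^2,\qquad\tau=J^{-N}.$$
These choices give $K^L=D^7$ and $Q\ge\Lambda^7$.

**Strategies.** Each node $g$ has a *relay block* and a *value block*. A block is a sequence of $h+1$ *stations*, in positions $0,\dots,h$. Concatenate the $2n$ blocks in any order to form a cycle $\mathbb Z_N$ of stations.

At station $v$, player 1 has a set $X_v$ of strategies and player 2 has a set $Y_v$. Each set contains one *default* strategy and at most one *wired* strategy. Each strategy $i$ has a weight $w_i$, as follows.

| Station | Weights in $X_v$ | Weights in $Y_v$ |
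|---|---|---|
| Position $t<h$ of any block | default $K^{2^t}$ | default $K^{2^t}$ |
| Position $h$ of a relay block | default $Q^2$, wired $K$ | default $K$ |
| Position $h$ of a value block | default $Q^2$ | default $Q^2$, wired $K$ |

All weights lie in $[K,Q^2]$. Since $Q^2=K^{2^h}$, the table has two properties:

- **(W1)** The default weight in $Y_v$ is at most every weight in $X_v$.
- **(W2)** The default weight in $X_{v+1}$ is at most the square of every weight in $Y_v$.

Let $i_g$ be player 1's wired strategy in the relay block of $g$. We identify player 2's two strategies at the end of the value block of $g$ with the literals of $g$. The wired one is $(g,\beta_g)$ and the default is $(g,1-\beta_g)$.

Players 1 and 2 have $M$ strategies each. Number those of player 2 by $\mathbb Z_M$ in any order. Player 3 chooses a pair $(j,\ell)\in\mathbb Z_M\times\{0,\dots,L\}$.

**Costs.** Let $x,y,z$ be the three mixed strategies, and put
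$$z_j=\sum_\ell z_{j,\ell},\qquad\pi_j=y_jz_j,\qquad x(v)=\sum_{i\in X_v}x_i,\qquad\pi(v)=\sum_{j\in Y_v}\pi_j.$$
Thus $\pi_j$ is the probability that players 2 and 3 both name $j$. Define
$$\lambda_v=\mathrm{ring}_v\big(\pi(\cdot);J\big)\quad(v\in\mathbb Z_N),\qquad\rho_j=\mathrm{ring}_j(y;K^2)\quad(j\in\mathbb Z_M).$$
The expected costs of the pure strategies of players 1, 2, and 3 are
$$R_i=\tau+w_i\lambda_v+\begin{cases}Q^3\sum_{j\in T_g}\pi_j&\text{if }i=i_g,\\0&\text{if }i\text{ is a default,}\end{cases}\qquad(i\in X_v)$$
$$C_j=\tau+w_j\,x(v)+\begin{cases}Q^2x_{i_g}&\text{if }j=(g,\beta_g),\\0&\text{if }j\text{ is a default,}\end{cases}\qquad(j\in Y_v)$$
$$F_{j,\ell}=\rho_j\,K^{-\ell}\big(1+D^{\ell-2}C_j\big).$$
Each expression is affine in each opponent's mixed strategy separately, and does not involve the player's own mixed strategy. Its values at pure profiles therefore define a normal-form game with exactly these expected costs. All costs are positive.

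### Analysis of the Three-Player Game

Fix any $\alpha$-equilibrium $(x,y,z)$, and let $m_1=\min_iR_i$ and $m_2=\min_jC_j$. The defaults in position $0$ show that
$$0<m_1,m_2\le2K\le D.\tag{3}$$

Define
$$\phi(C)=\min_{0\le\ell\le L}K^{-\ell}\big(1+D^{\ell-2}C\big),$$
so that player 3's cheapest way to name $j$ costs $\rho_j\phi(C_j)$. The function $\phi$ is nondecreasing on $C\ge0$, and it has three further properties:

- **(P1)** $\phi(C)\ge C/D^2$, because $D\ge K$.
- **(P2)** If $C\le D^{2-L}$, then $\phi(C)\le2D^{-7}$. To see this, take $\ell=L$.
- **(P3)** If $C\le D$, then $\phi(DC)\le K\phi(C)$. If the minimum for $C$ is attained at $\ell\ge1$, use $\ell-1$ for $DC$. Otherwise $\phi(C)\ge1$, while $\phi(DC)\le1+C/D\le2$.

**Lemma 3 (Squaring).** We have $|\pi|\ge1/D$, and
$$\pi_j\,C_j^2\le D^3\,m_2\,\phi(m_2)\qquad\text{for every }j.$$

*Proof.* Call $j\in\mathbb Z_M$ *visible* if $y_j\ge K^{-2M}$. Some strategy is visible, since some $y_j\ge1/M$. By (M), a visible $j$ has $C_j\le\alpha K^{2M}m_2\le Dm_2$. By (3) and (P3),
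$$\phi(C_j)\le K\phi(m_2)\qquad\text{for every visible }j.\tag{4}$$

Let $j'$ be invisible. By (2), $\rho_{j'}\ge K^{2-2M}$, and so
$$\rho_{j'+1}\le K^{-2M}+\rho_{j'}/K^2\le2\rho_{j'}/K^2.$$
Walk forward from $j'$ to the first visible strategy $j$. The same inequality applies at each step, so $\rho_j\le2\rho_{j'}/K^2$. Together with (4) and $m_2\le C_{j'}$, this gives
$$\rho_j\phi(C_j)\le\frac2K\,\rho_{j'}\phi(C_{j'}).$$
Thus every strategy of player 3 that names an invisible $j'$ costs at least $K/2\ge2\alpha$ times her best response. By (M), she names a visible strategy with probability at least $\frac12$. Hence $|\pi|\ge K^{-2M}/2\ge1/D$.

For the second claim, every $\rho_j$ is at most $1$, so player 3's best response costs at most $\phi(m_2)$. By (2) and (P1), each strategy $(j,\ell)$ costs at least $K^{2-2M}C_j/D^2$. Applying (M) to players 3 and 2 gives
$$z_j\le\frac{\alpha K^{2M-2}D^2\phi(m_2)}{C_j},\qquad y_j\le\frac{\alpha m_2}{C_j}.$$
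Multiply these bounds and use $\alpha^2K^{2M-2}\le D$. ∎

**Lemma 4 (Calibration).** For all strategies $i$ of player 1 and $j$ of player 2,
$$R_i\ge1/\Lambda,\qquad C_j\ge1/\Lambda,\tag{5}$$
$$x_iR_i\le\Lambda,\qquad\pi_jC_j^2\le\Lambda.\tag{6}$$

*Proof.* By (2) and Lemma 3, every $\lambda_v$ is at least $J^{1-N}/D\ge\tau$. All weights are at least $K\ge4$, so $\tau\le m_1/4$.

*Bounding $m_2$ by $m_1$.* By Lemma 3, some station $v$ has $\pi(v-1)\ge1/(ND)$, and hence $\lambda_v\ge1/(ND)$. Let $w$ be the default weight in $Y_v$. By (W1), every strategy in $X_v$ costs at least $w/(ND)$. So (M) gives $w\,x(v)\le\alpha NDm_1$. The default in $Y_v$ costs $\tau+w\,x(v)$, and therefore
$$m_2\le\tau+\alpha NDm_1\le D^2m_1.\tag{7}$$

*Bounding $m_1$ by $m_2$.* Now choose a station $v$ with $x(v)\ge1/N$. Every strategy in $X_v$ costs at least $\lambda_v$, so (M) gives $\lambda_v\le\alpha Nm_1$. Let $w$ be the least weight in $Y_v$. Each of the at most two strategies in $Y_v$ costs at least $w/N$, so Lemma 3 gives
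$$w^2\pi(v)\le2N^2D^3m_2\phi(m_2).$$
By (W2), the default in $X_{v+1}$ has weight at most $\min\{w^2,Q^2\}$. Its cost is at least $m_1$, so by (2),
$$m_1\le\tau+w^2\pi(v)+\frac{Q^2\lambda_v}{J}.$$
The first term is at most $m_1/4$. The last equals $\lambda_v/K\le\alpha Nm_1/K\le m_1/4$. Hence
$$m_1\le4N^2D^3m_2\phi(m_2)\le D^4m_2\phi(m_2).\tag{8}$$

*Combining the bounds.* Since $m_2>0$, (7) and (8) imply $\phi(m_2)\ge D^{-6}>2D^{-7}$. By (P2), $m_2>D^{2-L}=D^2/\Lambda$. Then (7) gives $m_1>1/\Lambda$, which proves (5).

By (3) and (M), $x_iR_i\le2\alpha K\le\Lambda$. Taking $\ell=0$ shows that $\phi(m_2)\le2$, so Lemma 3 gives $\pi_jC_j^2\le4KD^3\le\Lambda$. This proves (6). ∎

**Lemma 5 (Gates).** Call a literal $j$ *on* if $\pi_j\ge\Lambda^{-2}$, and *off* if $\pi_j\le\Lambda^5Q^{-4}$. These labels satisfy the conditions of Lemma 2.

*Proof.* No literal is both on and off, since $Q\ge\Lambda^7$. We use the inequalities
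$$\max\Big\{\tau,\ \frac KJ,\ \frac{2\Lambda^5}{Q}\Big\}\le\frac1{4\Lambda},\qquad\frac1{2K\Lambda}\ge\frac2{\Lambda^2}.\tag{9}$$
Fix a node $g$. Let $v$ and $v'$ be the last stations of its relay block and its value block, respectively.

**(a)** The default in $X_{v'+1}$ has weight $K$. By (5) and (2),
$$1/\Lambda\le\tau+K\pi(v')+K/J.$$
By (9), $\pi(v')\ge2\Lambda^{-2}$. So one of the two literals of $g$ is on.

**(b)** Suppose some trigger is on. Then $R_{i_g}\ge Q^3\Lambda^{-2}$, and (6) gives $x_{i_g}\le\Lambda^3Q^{-3}$. Applying (5) to the wired literal $(g,\beta_g)$,
$$1/\Lambda\le\tau+Kx(v')+\Lambda^3/Q.$$
By (9), $x(v')\ge\Lambda^{-2}$. The default literal $(g,1-\beta_g)$ therefore costs at least $Q^2\Lambda^{-2}$. By (6), its value of $\pi$ is at most $\Lambda^5Q^{-4}$, so it is off.

**(c)** Suppose all triggers are off. Applying (5) to $i_g$,
$$1/\Lambda\le\tau+K\lambda_v+2\Lambda^5/Q.$$
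By (9), $\lambda_v\ge\Lambda^{-2}$. The default in $X_v$ therefore costs at least $Q^2\Lambda^{-2}$. By (6), its probability is at most $\Lambda^3Q^{-2}\le\Lambda^{-2}$.

The default in $Y_v$ has weight $K$, so (5) gives $1/\Lambda\le\tau+Kx(v)$. By (9), $x(v)\ge2\Lambda^{-2}$. Subtracting the probability of the default in $X_v$ leaves $x_{i_g}\ge\Lambda^{-2}$. The wired literal $(g,\beta_g)$ thus costs at least $Q^2\Lambda^{-2}$, and by (6) it is off. ∎

*Proof of Theorem 2.* By Lemmas 2 and 5, any rational $\alpha$-equilibrium of our game yields a solution of the Pure-Circuit instance in polynomial time.

The players have $M$, $M$, and $M(L+1)$ strategies. These numbers are polynomial in $n$ and do not depend on $\alpha$. Each cost at a pure profile is a sum of at most four integer powers of $K$, with exponents polynomially bounded in $n$. The game can therefore be built in time polynomial in $n$ and the bit length of $\alpha$. Since an $\alpha$-equilibrium is also an equilibrium for every larger factor, we may round $\alpha$ up to an integer. This proves cases 1 and 2.

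For case 3, run the construction with factor $2^t$, for an integer $t\ge1$. The game has bit length $b\le q(n)\,t$ for a fixed polynomial $q$. Choosing $t=\lceil q(n)^{\theta/(1-\theta)}\rceil$ gives $b^\theta\le t$, so every $2^{b^\theta}$-equilibrium is a $2^t$-equilibrium.

For membership, let $c_{\min}>0$ be the least cost in the input game. Any profile with additive regret at most $(\alpha-1)c_{\min}$ is an $\alpha$-equilibrium. Finding an additive approximate equilibrium, with the error written in binary, is in PPAD (Daskalakis, Goldberg, and Papadimitriou 2009). ∎

*Proof of Corollary 1.* Take a game from Theorem 2 with factor $\alpha+1$, and scale its costs into $(0,1]$. Let $u=1-c$ and $\gamma=c_{\min}$. The difference $c_p-r_p$ is nonnegative and does not depend on $p$'s own strategy. Adding its expectation to both sides of $r_p(\sigma)\le\alpha r_p^*(\sigma)+\gamma$ gives
$$c_p(\sigma)\le\alpha c_p^*(\sigma)+\gamma\le(\alpha+1)c_p^*(\sigma).$$
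So every profile in $\mathrm E_{\alpha,\gamma}(r)$ is an $(\alpha+1)$-equilibrium of $c$. ∎

### Two Players

*Proof of Theorem 3.* We use a Sinkhorn-style iteration, analyzed in the standard way through Hilbert's projective metric. Let $A$ and $B$ be the cost matrices of the row and column players. Let $\Delta\ge2$ be the least integer such that all entries of $B$ are within a factor $2^\Delta$ of one another. For a real vector $\omega$ indexed by the columns, put
$$y_j=2^{\omega_j},\qquad x_i=1/(Ay)_i,\qquad\Phi(\omega)_j=-\log_2(B^\top x)_j.$$
Let $\|\omega\|=\max_j\omega_j-\min_j\omega_j$. The map $\Phi$ is monotone and commutes with adding a constant, so it is nonexpansive in this seminorm. Also, $\|\Phi(\omega)\|\le\Delta$.

Hence $\Psi=(1-1/\Delta)\Phi$ is a contraction. Starting from $0$, we iterate it $O(\Delta\log\Delta)$ times, normalizing so that $\max_j\omega_j=0$ and computing each step to a small enough accuracy $1/\mathrm{poly}(\Delta)$. This yields in polynomial time a rational $y$ whose logarithm $\omega$ has $\|\omega-\Psi(\omega)\|\le1$. It follows that $\|\omega-\Phi(\omega)\|\le2$.

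The products $y_j(B^\top x)_j$ are thus within a factor $4$ of one another. If $j^*$ is a best response, then
$$\sum_jy_j(B^\top x)_j\le4k\,y_{j^*}(B^\top x)_{j^*}\le4k\,|y|\min_j(B^\top x)_j.$$
The products $x_i(Ay)_i$ all equal $1$, so the same argument applies to the row player. Therefore $(x/|x|,y/|y|)$ is a $4k$-equilibrium. ∎

### Graphical Games

*Proof of Theorem 4.* We may assume that $\alpha$ is an integer. Let $\xi>0$ be a small rational constant depending only on $\alpha$, and set $\gamma=\xi^4$. All players have strategies $\{0,1\}$. Suppose one strategy of a player costs at most $m$, where $m\ge\gamma$, and the other costs at least $C$. Then in an $(\alpha,\gamma)$-equilibrium the latter has probability at most $2\alpha m/C$.

*An amplifier.* Fix $t$ with $\gamma\le t^2$ and $8\alpha t\le1$. Given a player who uses her strategies with probabilities $a_0,a_1$, add two helpers $H_0,H_1$ and an output player. For each $\beta\in\{0,1\}$:

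- Helper $H_\beta$ pays $8\alpha t\,a_{1-\beta}$ for strategy $\beta$, and $a_\beta$ for strategy $1-\beta$.
- The output player pays, for strategy $\beta$, the probability that $H_\beta$ plays $1-\beta$.

Suppose $a_{1-\beta}\le t$, so that $a_\beta\ge\frac12$. Then $H_\beta$ plays $1-\beta$ with probability at most $32\alpha^2t^2$. Helper $H_{1-\beta}$ pays at most $t$ for $\beta$ and at least $4\alpha t$ for $1-\beta$, so she plays $\beta$ with probability at least $\frac12$. The output player thus pays at most $32\alpha^2t^2$ for $\beta$ and at least $\frac12$ for $1-\beta$. She plays $1-\beta$ with probability at most $128\alpha^3t^2$.

*The gates.* Each Pure-Circuit node $g$ will be represented by one player. Call the literal $(g,\beta)$ on if this player uses $\beta$ with probability at least $\frac12$, and off if she uses it with probability at most $\xi^2$. Condition (a) of Lemma 2 is then automatic.

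For each $g$, create a comparator player. She pays $\xi$ for strategy $\beta_g$, and the average probability of the literals in $T_g$ for strategy $1-\beta_g$. If some trigger is on, she plays $1-\beta_g$ with probability at most $t_0=8\alpha\xi$. If all triggers are off, she plays $\beta_g$ with probability at most $2\alpha\xi\le t_0$.

Follow the comparator by two amplifiers, with parameters $t_0$ and $t_1=128\alpha^3t_0^2$, and let the last output player represent $g$. Her error probability in either case is at most $128\alpha^3t_1^2=O_\alpha(\xi^4)$. For small enough $\xi$, this is at most $\xi^2$, and both $t_0$ and $t_1$ meet the requirements of an amplifier. Conditions (b) and (c) follow, so Lemma 2 gives a solution. All costs lie in $[0,1]$, and each player is affected by at most two others. ∎
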